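# Tracing Pareto Efficient Fairness: From Existence to PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to explore the trade-off between accuracy and fairness is to move a model along the Pareto frontier. Kamani, Forsati, Wang and Mahdavi call this tracing, as opposed to extracting one solution. We ask what it costs to stay on the frontier while moving. For their objectives, the loss and the squared gap between two group losses, a path of $\epsilon$-Pareto stationary models always leads from the most accurate model to a stopping point. We show that in dimension $d$ the shortest such path has worst-case length $(\Theta(1)/\epsilon)^{d-1}$, with absolute constants, even for strongly convex group losses with condition number three. The length is therefore exponential in $d$ at a fixed tolerance. For logistic regression with equality of opportunity, deciding how the model at the end of the path classifies a given individual is PSPACE-complete at inverse-polynomial tolerance. A method that may leave the frontier meets the same stopping rule in $O(\epsilon^{-2})$ gradient steps.

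## 1 Introduction

Making a classifier fairer usually makes it less accurate, and the acceptable compromise depends on the application. Kamani et al. [1] treat the loss and the fairness violation as separate objectives, and call a non-dominated model Pareto efficient fair (PEF). Their first algorithm extracts one Pareto stationary model. Their second, PB-PDO, is designed to travel along the frontier until the objectives reach a prescribed ratio, so that its iterates offer a range of compromises. Travelling *on* the frontier is what distinguishes it from the preference-based method of [4]. The convergence analysis in [1] covers only extraction.

The fairness objective is built from a difference of losses, so it can be non-convex even for a linear model. This raises two questions. *How far must a model travel if it has to remain approximately Pareto stationary on the way?* And *can its destination be predicted without making the trip?*

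Existing results do not answer them. The guarantees for following a Pareto frontier in [5, 6] assume strong convexity, possibly after a change of variables. The lower bound in [9] for non-convex objectives concerns a single point and is polynomial. Exact regularization paths can have exponentially many pieces [11, 12], but approximate ones have few [12]. The closest result is due to Goldberg, Papadimitriou and Savani [13], who prove PSPACE-completeness for homotopy methods that compute fixed points and equilibria. Their maps need not be gradients. Here every vector field is a gradient, and the starting objective is convex.

**Contributions.**

- We determine the worst-case length of the shortest trace, up to the absolute constant in $(\Theta(1)/\epsilon)^{d-1}$. The lower bound is geometric, so neither higher derivatives nor full knowledge of the losses can avoid it.
- We prove that predicting the end of a trace is PSPACE-complete for logistic regression with equality of opportunity, a problem used in the experiments of [1]. The input is an explicit dataset, and all parameters are polynomially bounded.
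- We derive both lower bounds from one construction, which forces every approximate trace to iterate a permutation until it completes a cycle.

**Organization.** Section 2 defines traces and shows that they exist. Section 3 presents the construction, and Section 4 derives the lower bounds. Section 5 discusses further related work. Proofs are in the appendix.

## 2 Traces on the Pareto Frontier

### 2.1 Objectives and traces

Let $\mathcal L$ be the training loss of a model $w\in\mathbb R^d$, and let $\mathcal L_1,\mathcal L_2$ be the losses of two sensitive groups. For equality of opportunity, these are averages over each group's positive examples. For disparate mistreatment, they are averages over the whole group. As in [1], the objectives are $\mathcal L$ and
$$\mathcal H=\tfrac12\Delta^2,\qquad \Delta=\mathcal L_1-\mathcal L_2 .$$
A preference $\pi\in(0,1]$ specifies the *preference line* $\pi\mathcal L=\mathcal H$. Pareto stationarity is measured by
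$$\mathsf s(w)=\min_{\alpha\in[0,1]}\|(1-\alpha)\nabla\mathcal L(w)+\alpha\nabla\mathcal H(w)\|,$$
which vanishes at every PEF solution. Fix a tolerance $\epsilon\in(0,1]$ and a ball $\mathcal W=\{\|w\|\le R\}$, and put $F=\max\{\pi\mathcal L,\mathcal H\}$.

**Assumption 1.** Both objectives are nonnegative and continuously differentiable, and $\mathcal L$ is strictly convex. On $\mathcal W$, their values, gradient norms and gradient Lipschitz constants are at most $B$, where $B\ge1$.

**Assumption 2.** (a) If $\|w\|\ge R-1$, then $\pi\mathcal L(w)>F(0)$. (b) If $w\in\mathcal W$ and $\|\nabla\mathcal L(w)\|\le\epsilon$, then $\pi\mathcal L(w)<\mathcal H(w)$.

Part (a) says that the ball is large enough. Part (b) says that the most accurate model is less fair than the user wants.

**Definition 1 (Trace).** A point $w\in\mathcal W$ is *admissible* if $\mathsf s(w)\le\epsilon$ and $\pi\mathcal L(w)\le\mathcal H(w)+\epsilon$. An admissible point is *terminal* if
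$$\text{(i) }\ \pi\mathcal L(w)\ge\mathcal H(w)-\epsilon,\qquad\text{(ii) }\ \|\nabla\mathcal H(w)\|\le\epsilon,\qquad\text{or (iii) }\ \|w\|\ge R-\epsilon .$$
An *$\epsilon$-trace* is a continuous path of admissible points that starts where $\|\nabla\mathcal L\|\le\epsilon$ and ends at a terminal point.

Ending (i) is the intended one, and it is the only one possible in our hard instances. A trace may backtrack and may pass through dominated points. This freedom only strengthens the lower bounds.

### 2.2 Extraction and existence

A terminal point can be found by classical minimax descent [25].

**Proposition 1 (Extraction).** *Under Assumptions 1 and 2, a first-order method finds a terminal point in at most $8B^2/(\pi\epsilon^2)$ steps, in any dimension.*

The iterates of this method need not be admissible. A degree argument shows that an admissible route also exists.

**Theorem 1 (Existence).** *Under Assumptions 1 and 2, there is a polygonal $\epsilon$-trace of length at most $5R\,(17BR/\epsilon)^{d-1}$.*

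*Proof.* Both statements are proved in Appendix A.1.

## 3 Steering a Trace

We build a potential $V(t,x,z)$ in which $t$ measures progress along the trade-off. The variables $(t,x)$ move in a planar maze, while $z$ rests in one of many wells. Each lap around a post in the maze permutes the wells. After the first lap the maze locks, and it reopens only when $z$ has completed a cycle.

Throughout, $\varphi$ is a fixed, efficiently computable smooth step. It equals $0$ on $(-\infty,-\frac12]$ and $1$ on $[\frac12,\infty)$, increases strictly in between, and has $\varphi(0)=\frac12$. The letter $C$ denotes absolute constants.

### 3.1 Registers

**Definition 2 (Register).** A *register of period $N\ge1$* consists of a bounded continuous curve $c:\mathbb R\to\mathbb R^n$ with $c(0)=0$, and smooth functions $W:[0,1]\times\mathbb R^n\to\mathbb R$ and $b:\mathbb R^n\to[0,1]$. These functions are bounded, have bounded derivatives, and satisfy:

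- (R1) $W(0,\cdot)=W(1,\cdot)$.
- (R2) $\nabla_zW(\theta\bmod1,z)=z-c(\theta)$ whenever $\|z-c(\theta)\|\le1$.
- (R3) If $k\in\mathbb Z$ and $\|z-c(k)\|\le1$, then $b(z)=1$ when $N$ divides $k$, and $b(z)=0$ otherwise.

Thus $c$ follows the centre of one well, and $b$ detects a completed cycle.

### 3.2 The maze

Fix a register and $M\ge20$, and put $\tau=t-3\sin x$. In the $(\tau,x)$-plane, define
$$\begin{aligned}
&\text{the cage } Q=(-2,2)\times(2,M+1), &&\text{the post } I=[-1,1]\times[3,M],\\
&\text{the door } D=(-\tfrac12,\tfrac12)\times(M,M+1), &&\text{the barrier } G=\{0\}\times[-1,3].
\end{aligned}$$
Let $\iota$ equal $1$ on $I$ and vanish outside $Q$. Let $\gamma$ equal $1$ on $G$ and vanish outside $(-1,1)\times(-2,4)$. We take both to be products of shifted and reflected copies of $\varphi$. Set
$$U(t,x,z)=W(0,z)+\varphi(x-5)\,\big[W(\varphi(\tau),z)-W(0,z)\big],$$
and choose $\Lambda\ge2+\sup|\partial_xU|$. Derivatives in $x$ are taken at fixed $t$. Let $p$ be smooth and nondecreasing, with $p(x)=x$ for $|x|\le\frac12$ and $p(x)=\pm\Lambda$ for $\pm x\ge1$. The potential is
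$$V=U+\int_0^x\big[p(a)-2\Lambda\,\iota(t-3\sin a,a)\big]\,da+2\Lambda\,b(z)\int_x^\infty\gamma(t-3\sin a,a)\,da.\tag{1}$$

Write $y=(x,z)$ and $\rho=\sup\|c\|+M+2$. For $|t|\ge5$ we have $V=W(0,z)+\int_0^xp$. In particular,
$$\partial_tV=0\quad\text{and}\quad\nabla_yV=y\qquad\text{if }|t|\ge5,\ |x|\le\tfrac12,\ \|z\|\le1.\tag{2}$$
A *track* is a continuous path $(t,y)$ that starts with $t\le-5$ and $\|y\|\le\frac12$, and satisfies $\|\nabla_yV\|\le\frac14$ throughout.

**Lemma 1 (Maze).** *Every track has the following properties.*

*(a) It satisfies $\|y\|\le\rho$ throughout, and $\|y\|\le\frac14$ whenever $t\le-5$.*

*(b) Whenever $t\ge5$, it satisfies $\|z-c(N)\|\le\frac14$, and the total variation of $t$ so far is at least $(N-1)M/4$.*

*Proof.* See Appendix A.2.

### 3.3 Reduction to fairness objectives

Let $\Gamma\ge1$ bound $|V|$, $|\partial_tV|$ and $\|\nabla_yV\|$ on $\{\|y\|\le\rho+1\}$. Choose $\sigma>0$ with
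$$\sigma(\rho+1)\le1,\qquad\sigma\Gamma\le\tfrac1{10}.\tag{3}$$
Write a model as $w=(u,v)$, where $u=t+8$ and $v=\sigma y$. Define $\psi$ by $\psi'(u)=2\varphi(\frac32-u)$ and $\psi(2)=0$. Then $\psi\le0$, $\psi=0$ on $[2,\infty)$, and $u+\psi'(u)\ge1$ for $u\ge-1$. Our model objectives are
$$\mathcal L_\star=\tfrac12\|w\|^2,\qquad\Delta_\star=200-\tfrac12\|w\|^2-\psi(u)+\sigma^2V(u-8,v/\sigma),\qquad\mathcal H_\star=\tfrac12\Delta_\star^2 .\tag{4}$$
Let $\mathsf s_\star$ be the stationarity measure of $(\mathcal L_\star,\mathcal H_\star)$.

**Lemma 2 (Embedding).** *There is an absolute constant $\eta\in(0,\frac14)$ with the following property. Suppose a continuous path starts with $\|w\|\le\eta\sigma$ and satisfies $\mathsf s_\star\le\eta\sigma$ and $|\Delta_\star|\ge1$ throughout. Then $(t,y)$ is a track. Along it, $\|w\|\le21$ and $\partial_u\mathcal H_\star\le-\frac12$. Moreover, $t\ge5$ whenever $|\Delta_\star|\le100$.*

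*Proof.* See Appendix A.3.

## 4 Complexity Analysis

We first use a register whose wells fill a ball.

**Lemma 3 (Packing register).** *Let $A=10^8$, $n\ge2$ and $M\ge4A$. There is a register in $\mathbb R^n$ with $\sup\|c\|\le M$ and $N\ge(M/2A)^n$. The functions $W$, $b$ and their first two derivatives are bounded by an absolute constant.*

**Theorem 2 (Length).** *There are absolute constants $\epsilon_0,\pi,B,R>0$ such that, for every $d\ge4$ and $\epsilon\le\epsilon_0$, there are positive smooth group losses on $\mathbb R^d$ with*
$$\tfrac12\mathrm{Id}\preceq\nabla^2\mathcal L_k\preceq\tfrac32\mathrm{Id},\qquad\mathcal L=\tfrac12(\mathcal L_1+\mathcal L_2)=1+\tfrac12\|w\|^2,$$
*for which Assumptions 1 and 2 hold and every $\epsilon$-trace has ending (i) and length at least $(\epsilon_0/\epsilon)^{d-1}$.*

*Proof.* Lemma 3 and Theorem 2 are proved in Appendix A.4.

**Remark 1.** The exponent matches Theorem 1. At the fixed tolerance $\epsilon_0/2$, the length is at least $2^{d-1}$, while Proposition 1 needs $O(1)$ steps. Hence tracing has no dimension-free guarantee, whatever the dependence on $\epsilon$.

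**Remark 2.** The long part of the trace is nearly PEF in the global sense. Where $u\ge2$, we have $\Delta_\star=200-\mathcal L_\star+O(\epsilon)$. On all of $\mathcal W$, we have $\Delta_\star\ge200-\mathcal L_\star-O(\epsilon)$. So no model with a smaller loss improves the gap by more than $O(\epsilon)$.

A long trace could still have a predictable end. We now consider this question for logistic regression, where an example with features $\mathbf x$ and label $\pm1$ has loss $\mathrm{sp}(\mp\mathbf x^\top w)$, with $\mathrm{sp}(a)=\log(1+e^a)$.

**Definition 3 (Trace prediction).** The input is a rational two-group dataset, rationals $\pi,\epsilon,R$, and a test point $\mathbf x$. The objectives are those of logistic regression with equality of opportunity. It is promised that Assumptions 1 and 2 hold, and that $\mathbf x^\top w$ has the same nonzero sign at the end of every $\epsilon$-trace. The task is to find this sign.

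We need a register that computes, and a way to express it through data. Call a family of functions *simple* if each member is a sum of polynomially many terms $f(\lambda_1(w),\dots,\lambda_8(w))$ of the following kind. The $\lambda_i$ are affine, with polynomially bounded coefficients. On cubes of polynomial size, $f$ has polynomially bounded derivatives of orders $0$ to $12$ and can be evaluated to inverse-polynomial accuracy in polynomial time.

**Lemma 4 (Circuit register).** *Fix a language in PSPACE. From an input string, one can construct in polynomial time a register, a coordinate $j$ and a number $A\ge3$, such that $c_j(N)=2A$ if the string is in the language and $c_j(N)=0$ otherwise. With $M=20$, one can take $\rho$, $\Gamma$ and $1/\sigma$ polynomially bounded, and $\Delta_\star$ is then simple.*

**Lemma 5 (Logistic approximation).** *Let $f$ be simple and let $\xi>0$ be inverse-polynomial. In polynomial time one can find a positive integer $T$ and two lists of affine functions such that*
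$$\Big\|f-\frac1T\Big(\sum_i\mathrm{sp}(\lambda_i)-\sum_i\mathrm{sp}(\lambda_i')\Big)\Big\|_{C^1(\{\|w\|\le22\})}\le\xi .$$
*The integer $T$, the list lengths and the coefficients are polynomially bounded. For $f=\mathcal L_\star$, the second list can be empty.*

**Theorem 3 (Prediction).** *Trace prediction is PSPACE-complete. It remains hard when the features, $B$, $R$, $1/\pi$ and $1/\epsilon$ are polynomially bounded in the input length and every trace has ending (i).*

*Proof.* The two lemmas are proved in Appendix A.5, and the theorem in Appendix A.6.

**Remark 3.** On the same instances, Proposition 1 finds a terminal point in polynomially many steps. The hardness comes entirely from requiring that the point be connected to the starting model. Our theorems do not bound the running time of PB-PDO, which can fall off the stationary set and rejoin it elsewhere. They show that any fast tracing method must sometimes do so.

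## 5 Additional Related Work

**Pareto continuation.** Hillermeier [2] and Ma et al. [3] follow the stationary set using second-order information. Manoj et al. [7] study the singularities met when continuation is used to connect separate Pareto regions. Polynomial bounds are known for finding one stationary point [8, 9] and for refining lists of points [10]. Neither task requires a connecting path.

**Equalizing losses.** Khalili et al. [17] reduce loss equalization to convex problems, under a condition on the groups' individual optima. Our instances do not conflict with this, since in Theorem 2 closing the gap raises the losses of both groups.

**Hard paths.** Exponentially long paths underlie the fixed-point lower bounds of Hirsch et al. [14]. Encoding a reversible computation in a homotopy path is the idea behind [13]. Predicting the outcome of local search [15] or of a simplex pivot rule [16] is also PSPACE-complete. Those processes are monotone, so a long run needs exponentially small relative improvements. A trace need not be monotone, which lets our bounds survive a coarse tolerance.

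**Reversible computation.** Lemma 4 uses the constructions of Bennett and Toffoli [19, 20]. Storing bits in slowly modulated bistable wells goes back to Keyes and Landauer [21]. Lemma 5 follows the standard Fourier approach to approximation by ridge functions [23].

## 6 Conclusions & Future Work

For the objectives of Pareto efficient fairness, extraction and tracing have very different complexities. Extraction takes a dimension-free number of gradient steps. A trace always exists, but it can have length $(\Theta(1)/\epsilon)^{d-1}$ and can carry out any polynomial-space computation.

These are worst-case results with large constants, and we make no empirical claims. It remains open whether traces are short for natural random datasets. We also leave open whether the lower bounds persist when the exact PEF set is itself a connected curve.

## Appendix A: Missing Proofs

### A.1 Proofs of Proposition 1 and Theorem 1

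**Proposition 1.** Start at $0$. At each iterate, choose $g$ as follows:

- If $\mathcal H>\pi\mathcal L+\epsilon$, take $g=\nabla\mathcal H$.
- If $\pi\mathcal L>\mathcal H+\epsilon$, take $g=\nabla\mathcal L$.
- Otherwise, take the shortest convex combination of the two gradients.

If $\|g\|\le\epsilon$, Assumption 2(b) excludes the second case, so the iterate is terminal.

Otherwise, move a distance $\delta=\epsilon/(4B)$ along $-g$. Each objective in the chosen case has directional derivative at most $-\|g\|$, so it falls by at least $\delta\epsilon/2$. The difference $\mathcal H-\pi\mathcal L$ changes by at most $\epsilon/2$, so an omitted objective cannot become the maximum. Hence $F$ falls by at least $\pi\epsilon^2/(8B)$. Assumption 2(a) keeps all steps in $\mathcal W$, and $0\le F\le B$ gives the bound. ∎

**Theorem 1.** By Assumption 2, the minimizer $w^\circ$ of $\mathcal L$ exists and lies in the bounded open set
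$$\Omega=\{w:\ \|w\|<R-\epsilon/2,\ \pi\mathcal L(w)<\mathcal H(w)\}.$$
It is the only zero of $\nabla\mathcal L$. Its degree is $1$, because $\langle\nabla\mathcal L(w),w-w^\circ\rangle>0$ for $w\ne w^\circ$.

Consider the zeros of $(1-\alpha)\nabla\mathcal L+\alpha\nabla\mathcal H$ in $[0,1]\times\overline\Omega$. By the Leray–Schauder continuation principle [18], the component of $(0,w^\circ)$ meets $\{\alpha=1\}$ or $[0,1]\times\partial\Omega$. Indeed, otherwise it has a relatively open neighbourhood with closure in $[0,1)\times\Omega$ and no zeros on its relative boundary. The slices of this neighbourhood would have degree $1$ at $\alpha=0$ and degree $0$ at $\alpha=1$, contradicting homotopy invariance.

The component projects to a connected compact set $K$ that contains $w^\circ$ and a terminal point. On $K$ we have $\mathsf s=0$ and $\pi\mathcal L\le\mathcal H$.

Let $\delta=\epsilon/(8B)$. A maximal $\delta$-separated subset of $K$ has $k\le(17BR/\epsilon)^d$ points. Joining its points at distance less than $2\delta$ gives a connected graph. We thus obtain a polygon of length at most $2\delta k\le5R(17BR/\epsilon)^{d-1}$ from $w^\circ$ to the terminal point, lying in $\mathcal W$ and within $\delta$ of $K$. It is admissible, since $\mathsf s$ is $B$-Lipschitz and $\mathcal H-\pi\mathcal L$ is $2B$-Lipschitz. ∎

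### A.2 Proof of Lemma 1

**Walls.** By (1), $\partial_xV=\partial_xU+q$, where
$$q=p(x)-2\Lambda\,\iota(\tau,x)-2\Lambda\,b(z)\,\gamma(\tau,x).$$
Therefore $|q|<\Lambda$ along a track. We have $q\le-\Lambda$ on the post and on the line $x=-1$, and $q=\Lambda$ on the line $x=M+1$. So the track avoids the post and stays in the strip $-1<x<M+1$.

**Phase.** On this strip minus the post, define a phase in $\mathbb R/\mathbb Z$ as $\varphi(\tau)$ if $x>M$, and as $0$ otherwise. The phase is continuous, and it is nonzero exactly in the door. Let $\theta$ be its continuous real lift along the track, starting at $0$. By (R1), $U=W(\theta\bmod1,z)$ there.

Suppose $\|z-c(\theta)\|<1$. If $x\ge4$, the last integral in (1) vanishes. If $x<4$, then $\theta$ is an integer and $\nabla b(z)=0$ by (R3). In both cases (R2) gives $\nabla_zV=z-c(\theta)$. Hence $\|z-c(\theta)\|$ never lies in $(\frac14,1)$, and continuity gives
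$$\|z-c(\theta)\|\le\tfrac14\quad\text{throughout.}\tag{5}$$

**Confinement.** We claim that one of the following always holds:
$$\text{(S1) }\theta=0,\ \tau<0;\qquad\text{(S2) }0<\theta<N,\ (\tau,x)\in Q;\qquad\text{(S3) }\theta=N,\ \tau>0.$$
Initially (S1) holds. We show that the set of times at which the claim holds is open and closed.

Condition (S2) is open. Near a time satisfying (S1), we have $\tau<0$, so the phase lies in $[0,\frac12)$. Thus either $\theta=0$, or $\theta$ is small and positive and the point is in $D\subset Q$. The case (S3) is symmetric. This proves openness.

At a limit of times satisfying (S1), we have $\theta=0$ and $\tau\le0$. If $\tau=0$, the point is in neither the door nor the post, so it is on the barrier. There $b(z)=1$ by (5), which gives $q\le-\Lambda$, a contradiction. The case (S3) is the same.

Now take a limit of times satisfying (S2). If $\theta\to0$, then $\tau\to-\frac12$, so (S1) holds. If $\theta\to N$, then $\tau\to\frac12$, so (S3) holds. Otherwise the limit has $0<\theta<N$ and lies in $\overline Q$. There $b\gamma=0$, because $\gamma\ne0$ forces $\theta$ to be an integer, and this integer is not divisible by $N$. On $\partial Q$ we would therefore have $q=\Lambda$. So (S2) holds, and the claim follows.

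**Part (a).** The bound $\|y\|\le\rho$ follows from (5) and the range of $x$. If $t\le-5$, then $\tau\le-2$, so (S1) holds and $\|z\|\le\frac14$. Also $|p(x)|\le\frac14$, so $|x|\le\frac14$. Now (2) gives $\|y\|\le\frac14$.

**Part (b).** If $t\ge5$, then (S3) holds, and (5) gives $\|z-c(N)\|\le\frac14$.

For each $k=1,\dots,N-1$, choose an earlier time interval on which $\theta$ goes from $k-\frac14$ to $k+\frac14$ without leaving that range. These intervals are disjoint. Each starts with $x>M$ and $\tau>0$, and ends with $\tau<0$. At an intermediate zero of $\tau$ the phase is not $\frac12$, so $x<3$.

Thus $x$ crosses all of $[3,M]$ while the point stays in $Q$. In $Q$, we have $t>1$ when $\sin x=1$ and $t<-1$ when $\sin x=-1$. The variation of $t$ on the interval is therefore at least $2\big((M-3)/3.15-2\big)\ge M/4$. ∎

### A.3 Proof of Lemma 2

The path starts in the open set
$$E=\{u>-1,\ \|y\|<\rho+1,\ \Delta_\star>0\}\cap\big(\{u>2\}\cup\{\|y\|<\tfrac12\}\big).$$
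While it is in $E$, we have $\Delta_\star\ge1$. Using (3) and $\psi\ge-6$, we also get $\Delta_\star\le207$, $\|w\|\le21$ and $\|\nabla\Delta_\star\|\le24$. Furthermore,
$$\partial_u\Delta_\star=-(u+\psi'(u))+\sigma^2\partial_tV\le-0.9,\qquad\nabla_v\Delta_\star=-v+\sigma\nabla_yV.$$
In particular, $\partial_u\mathcal H_\star\le-\frac12$.

For vectors split as $(u,v)$, write $g\wedge g'=g_ug'_v-g'_ug_v$. Every convex combination $g$ of the two gradients satisfies
$$\nabla\mathcal L_\star\wedge\nabla\mathcal H_\star=g\wedge(\nabla\mathcal H_\star-\nabla\mathcal L_\star).$$
Taking the shortest $g$ bounds the norm of the left side by $C\eta\sigma$. Direct computation gives
$$\nabla\mathcal L_\star\wedge\nabla\mathcal H_\star=\sigma\Delta_\star\big[u\nabla_yV+\psi'(u)\,y-\sigma^2(\partial_tV)\,y\big].$$
Choose $\eta$ so that the bracket has norm at most $\frac1{10}$.

If $u\le2$, the bracket equals $(u+\psi'(u))\nabla_yV$ by (2). If $u>2$, then $\psi'=0$, and the last term has norm at most $\frac1{10}$ by (3). In both cases $\|\nabla_yV\|\le\frac1{10}$.

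Suppose the path has a first exit time from $E$. By continuity it is a track up to and including that time. Lemma 1(a) then gives $\|y\|\le\rho$, and $\|y\|\le\frac14$ if $u\le3$. Also $\Delta_\star\ge1$. The exit must therefore be at $u=-1$. But there both $\partial_u\mathcal L_\star$ and $\partial_u\mathcal H_\star$ are at most $-\frac12$, contradicting $\mathsf s_\star<\frac14$. So the path stays in $E$.

Finally, if $t<5$, then $|u|<13$ and $\|v\|\le1$, so $\Delta_\star\ge200-85-0.1>100$. ∎

### A.4 Proofs of Lemma 3 and Theorem 2

In any dimension, put $\chi(z)=\varphi(\frac52-\|z\|^2)$ and $\omega(z)=\frac12\|z\|^2\chi(z)$. Then $\chi=1$ for $\|z\|\le\sqrt2$, and $\chi=0$ for $\|z\|\ge\sqrt3$.

**Lemma 3.** Take a maximal $A$-separated subset of the ball of radius $M/2$ that contains the origin. It has $N\ge(M/2A)^n\ge4$ points. Joining points at distance at most $2A$ gives a connected graph. The cube of a connected graph on at least three vertices is Hamiltonian [22]. We can therefore order the points cyclically as $a_0=0,a_1,\dots,a_{N-1}$, with $\|a_{k+1}-a_k\|\le6A$.

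Fix a smooth $\zeta:[0,1]\to[0,1]$ that vanishes at both ends and equals $1$ on $[0.01,0.99]$. Put
$$\beta_k(s)=(1-s)a_k+sa_{k+1}+\zeta(s)e_k,\qquad\|e_k\|\le A/4.$$
We choose the $e_k$ in turn so that $\|\beta_j(s)-\beta_k(s)\|\ge4$ for all $s$ and all $j\ne k$.

For $s\notin[0.01,0.99]$, the distance is at least $A-0.12A-A/2\ge4$. If $\|a_j-a_k\|>13A$, it is at least $A/2$ for every $s$. At most $27^n$ indices $j$ remain. Each earlier one forbids $e_k$ from the $4$-neighbourhood of a segment of length at most $12A$, and $13A$ balls of radius $5$ cover this neighbourhood. For $n\ge2$,
$$27^n\cdot13A\cdot5^n<(A/4)^n,$$
so a permitted $e_k$ exists by comparing volumes.

Define
$$c(k+s)=\beta_{k\bmod N}(s),\qquad W(s,z)=\sum_{k=0}^{N-1}\omega(z-\beta_k(s)),\qquad b=\chi.$$
The summands have disjoint supports, and $\beta_k'$ and $\beta_k''$ are bounded by an absolute constant. This gives (R1)–(R3) and the stated bounds. ∎

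**Theorem 2.** Apply Lemma 3 with $n=d-2$, and take $\Lambda$ to be an absolute constant. From (1),
$$|V|\le C(1+|x|),\qquad|\partial_tV|,\,|\partial_t^2V|\le CM,\qquad\|\nabla_yV\|,\,\|\partial_t\nabla_yV\|,\,\|\nabla_y^2V\|\le C.$$
Since $\rho\le2M+2$, condition (3) holds with $\sigma=\eta_1/M$ for a small absolute constant $\eta_1$. Moreover, $\|\nabla^2\Delta_\star\|\le C$ on $\mathbb R^d$.

Choose an absolute constant $\kappa\le10^{-3}$ with $\kappa\|\nabla^2\Delta_\star\|\le1$, and set
$$\mathcal L_{1,2}=1+\mathcal L_\star\pm\tfrac\kappa2\Delta_\star,\qquad\pi=\kappa^2,\qquad R=210.$$
The Hessian bounds follow. We have $200\le\Delta_\star(0)\le205$ and $\|\nabla\Delta_\star(0)\|=2$. With the Hessian bounds, these give positivity of both losses, Assumption 2, and Assumption 1 with an absolute $B$.

Let $\epsilon_0=\eta\eta_1\kappa^2/(4A)$ and $M=4A\epsilon_0/\epsilon$, so that $\epsilon=\kappa^2\eta\sigma$. Since $\mathcal H=\kappa^2\mathcal H_\star$, every $\epsilon$-trace satisfies
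$$\mathsf s_\star\le\epsilon/\kappa^2=\eta\sigma,\qquad\Delta_\star^2\ge2-2\eta\sigma\ge1.$$
It starts with $\|w\|\le\epsilon$, so Lemma 2 applies and excludes endings (ii) and (iii).

At ending (i), $\Delta_\star^2\le2\mathcal L+1\le444$, so $t\ge5$. By Lemma 1(b), the coordinate $u$ alone has varied by at least
$$(N-1)M/4\ge(M/2A)^{d-1}\ge(\epsilon_0/\epsilon)^{d-1}.\qquad∎$$

### A.5 Proofs of Lemmas 4 and 5

**Lemma 4.** We use two facts from [19, 20].

- Every PSPACE language is decided in polynomial space by a machine whose configurations have at most one successor and at most one predecessor.
- Given circuits for a permutation and its inverse, one can efficiently build a circuit of NOT, CNOT and Toffoli gates that computes the permutation in place, using auxiliary bits that begin and end at zero.

Attach a direction to each configuration within the space bound. One step moves in that direction if possible, and otherwise reverses the direction. This is a permutation. The cycle through the initial configuration, directed forward, visits the final configuration in the forward direction exactly once. Let $N$ be the length of this cycle.

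Append an answer bit, initially zero, that flips at accepting final configurations directed forward. We obtain a reversible circuit with $S$ gates on $m$ bits, with the answer bit last. Along the orbit of the initial string, the first $m-1$ bits take their initial values exactly at multiples of $N$. After $N$ rounds, the last bit is the answer.

Let $A=3m$ and $e=(1,0)$. Represent bit $l$ by a point $z^l\in\mathbb R^2$, placed at $-Ae$ for zero and at $Ae$ for one. The double well $\omega_2(a)=\omega(a-Ae)+\omega(a+Ae)$ is even.

Suppose gate $i$ has control set $C_i$, of size at most two, and target $l_i$. Let $\mathsf R_i(s)$ be the rotation through $\varphi(Ss-i+\frac12)$ half-turns. Define
$$W(s,z)=\sum_l\omega_2(z^l)+\sum_{i=1}^S\Big(\prod_{l\in C_i}\chi(z^l-Ae)\Big)\Big[\omega_2\big(\mathsf R_i(s)^{-1}z^{l_i}\big)-\omega_2(z^{l_i})\Big].$$
By evenness, the $i$th bracket vanishes unless $(i-1)/S<s<i/S$. This gives (R1).

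For $k\in\mathbb Z$, let $c(k)$ encode the $k$th iterate of the initial string. During the slot of gate $i$, let the target rotate by $\mathsf R_i$ if all controls are one, and keep everything else fixed. In the unit ball around $c(\theta)$, we have $W(\theta\bmod1,z)=\frac12\|z-c(\theta)\|^2$. This gives (R2).

Let $\lambda(z)=\sum_{l<m}\pm\langle z^l-c^l(0),e\rangle$. Choose the signs so that $\lambda(c(k))$ is $2A$ times the number of bits $l<m$ that differ from their initial values. In the unit ball around $c(k)$, the function $\lambda$ differs from $\lambda(c(k))$ by at most $\sqrt m\le A/3$. So $b(z)=\varphi(A-\lambda(z))$ satisfies (R3).

Translate so that $c(0)=0$, and let $j$ be the first coordinate of the answer bit. Every term of (4) depends on at most eight affine forms. These are $u$, $x$, and either three planar points or $\lambda$. The formulas give polynomial bounds on $\Lambda$, $\rho$, $\Gamma$ and the derivatives of each fixed order. ∎

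**Lemma 5.** Multiply each outer function by a smooth cutoff that equals one on the range of its arguments, and expand it in a Fourier series on a larger cube. The coefficients are at most a polynomial times $\|k\|^{-12}$, for $k\in\mathbb Z^8\setminus\{0\}$. Hence polynomially many terms give inverse-polynomial $C^1$ error, and their coefficients can be computed by quadrature.

It remains to treat $g(\lambda(w))$, where $g$ is a sinusoid and $\lambda$ is affine. Cut off $g$ smoothly outside the range of $\lambda$, so that
$$g(s)=\int g''(a)\,(s-a)_+\,da.$$
Replacing $(s-a)_+$ by $\mathrm{sp}(k(s-a))/k$ convolves $g$ with a logistic density of scale $1/k$. The $C^1$ error is $O(\|g\|_{C^2}/k)$. Take $k$ polynomially large, replace the integral by a fine Riemann sum, and round its weights to multiples of $1/T$. The positive and negative weights, repeated with multiplicity, give the two lists.

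For $\mathcal L_\star$, apply the same steps in each coordinate to
$$\tfrac12s^2=\int_0^{23}\big[(s-a)_++(-s-a)_+\big]\,da,\qquad|s|\le23.$$
Here all weights are nonnegative. ∎

### A.6 Proof of Theorem 3

**Membership.** A valid $B$ with polynomially many bits can be computed from the input. Take a grid of mesh $\epsilon/(100Bd)$, and call two grid points adjacent if their closed cells touch. Test the admissible, starting and terminal conditions with $\epsilon/2$ in place of $\epsilon$, allowing numerical error $\epsilon/100$. Test the conditions on $\|w\|$ exactly as stated in Definition 1.

By the Lipschitz bounds, every grid path that passes these tests is an $\epsilon$-trace. The cells meeting the set $K$ of Appendix A.1 supply such a path. Reachability in this graph is decidable in polynomial space [24]. So we can find the end of a trace and evaluate the sign.

**Hardness.** Start from Lemma 4 and the objectives (4). We choose a small $\xi$, a large integer $K$, a large $R$ and a small $\epsilon$, in that order. Each is polynomial or inverse-polynomial in the input length.

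*Step 1: the dataset.* Add one model coordinate $\nu$, and let $\nu_0=\log2$. Turn each affine function of $w$ into a linear form in $(w,\nu)$ by multiplying its constant term by $\nu/\nu_0$. Round all coefficients to sufficiently close rationals. A linear form $\lambda$ yields the loss $\mathrm{sp}(\lambda)$, either as a positive example with features $-\lambda$ or as a negative example with features $\lambda$.

Apply Lemma 5 to $\Delta_\star$, and use the two lists as the positive examples of the two groups. Pad them to a common length of at least $10T$ with very negative constant functions, whose losses are negligible. Then $\Delta=r\tilde\Delta$, where $r\le\frac1{10}$ and $\tilde\Delta(\cdot,\nu_0)$ is $\xi$-close to $\Delta_\star$. Closeness is in $C^1$ on $\|w\|\le22$.

As negative examples, add many copies of the list for $\mathcal L_\star$. With enough copies, the contribution of the positive examples is negligible. The sum of all losses so far, divided by a suitable integer $T'$, is then a function $\tilde{\mathcal L}$ with $\tilde{\mathcal L}(\cdot,\nu_0)$ $\xi$-close to $\mathcal L_\star$.

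Finally, add $KT'$ copies of three negative examples with forms $\nu,-\nu,-\nu$. Then
$$\mathcal L=r'\big(\tilde{\mathcal L}+KP(\nu)\big),\qquad P(\nu)=\mathrm{sp}(\nu)+2\,\mathrm{sp}(-\nu),$$
where $r'$ is inverse-polynomial. We have $P'(\nu_0)=0$, and $P''\ge\frac12$ on $[0,1]$.

*Step 2: the preference.* Let $J\ge1$ bound $\tilde{\mathcal L}$, $\tilde\Delta$ and their first two derivatives for $\|w\|\le22$ and $\nu\in[0,1]$. This bound is polynomial and independent of $K$. Put
$$Z=\{\|w\|\le22,\ |\nu-\nu_0|\le K^{-1/2}\}.$$
For large $K$, both approximations hold with error $2\xi$ on every $\nu$-slice of $Z$. The last examples then dominate the sample, so $\mathcal L$ is within one percent of $P(\nu_0)/3\approx0.637$ on $Z$. Taking $\pi=12r^2\le1$ gives
$$7r^2\le\pi\mathcal L\le8r^2\quad\text{on }Z.\tag{6}$$

*Step 3: the start.* The features span the space, so $\mathcal L$ is strictly convex. On $Z$,
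$$\big\langle\nabla(\tilde{\mathcal L}+KP),(w,\nu-\nu_0)\big\rangle\ge\|w\|^2-2\xi\|w\|+\tfrac K2(\nu-\nu_0)^2-JK^{-1/2}.$$
On the boundary of $Z_0=Z\cap\{\|w\|\le\eta\sigma\}$, the right side is at least $(\eta\sigma)^2/2$. By convexity, the radial derivative of $\mathcal L$ from $(0,\nu_0)$ has an inverse-polynomial lower bound outside the interior of $Z_0$.

It follows that Assumption 2(a) holds for a polynomial $R$, and Assumption 1 for a polynomial $B$. For small $\epsilon$, all points with $\|\nabla\mathcal L\|\le\epsilon$ lie in the interior of $Z_0$. There $\tilde\Delta\ge190$, so (6) gives Assumption 2(b).

*Step 4: the trace.* Consider a trace up to its first contact with $\partial Z$, if there is one. After rescaling the weights, each of its points has an $\alpha\in[0,1]$ with
$$\big\|(1-\alpha)\nabla(\tilde{\mathcal L}+KP)+\alpha\tilde\Delta\nabla\tilde\Delta\big\|\le\frac{\epsilon}{\min\{r',r^2\}}\le\xi.\tag{7}$$
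For small $\xi$, the $w$-components of (7) give $\mathsf s_\star(w)\le\eta\sigma$. Admissibility and (6) give $|\Delta_\star|\ge1$. So Lemma 2 applies to the projection onto $w$, and gives $\|w\|\le21$ and $\partial_u\mathcal H_\star\le-\frac12$.

Consequently $|\partial_u\tilde{\mathcal L}|\le22$ and $\tilde\Delta\,\partial_u\tilde\Delta\le-0.4$. The $u$-component of (7) then forces $1-\alpha\ge\frac1{100}$. Its $\nu$-component gives
$$|\nu-\nu_0|\le600J^2/K<K^{-1/2}.$$
Hence the trace never reaches $\partial Z$. The same bounds exclude endings (ii) and (iii).

*Step 5: the answer.* At ending (i), (6) gives $|\Delta_\star|\le5$. Lemmas 2 and 1 then give $|z_j-c_j(N)|\le\frac14$. Choose the test point whose score is $\sigma z_j-\sigma A\nu$, which is a linear form in the model. Since $\nu\in[\frac12,1]$ and $A\ge3$, the score is positive if $c_j(N)=2A$ and negative if $c_j(N)=0$. Thus the promise holds, and the sign decides membership in the language. ∎
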